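# Minimum-Time Scheduling on Concentric Rings: How Complexity Grows with the Number of Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a wireless cell whose $N$ users lie on $K$ concentric rings around one base station. The users must empty their queues in minimum time, at Shannon rates and with interference treated as noise. He, Angelakis, Ephremides and Yuan solved this problem by a linear program of size $O(N^K)$. Since the users interact through a single number, the total received power, we ask whether $K$ has to appear in the exponent.

We show that the answer changes at the signal-to-noise ratio (SNR) $e-1$. Confine the SNRs to any fixed interval of positive length that reaches below $e-1$. Then computing the optimum to a requested number of bits is NP-hard and W[1]-hard in $K$, under Turing reductions. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(K/\log K)$. If instead all SNRs are at least $e-1$, serving the users one at a time is optimal. We also give a fully polynomial approximation scheme for arbitrary SNRs, so the hardness concerns high precision only.

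## I. Introduction

A minimum-time schedule tells the links of a shared channel when to transmit together so that their backlogs are cleared as early as possible. There are exponentially many sets of links to choose from, but symmetry can reduce the choice. He, Angelakis, Ephremides and Yuan [8] showed that a linear program (LP) of size $O(N^K)$ suffices when the $N$ links form $K$ clusters of interchangeable links. Their motivating example is a base station with users on $K$ concentric circles, which we call *rings*.

This example has much more structure than their theorem uses. In the general cluster model, a rate is an arbitrary monotone function of $K$ cardinalities. On rings, it depends on them only through the total received power. One might therefore hope for a running time such as $2^K\mathrm{poly}(N)$, or even $\mathrm{poly}(N)$. We show that, under standard complexity assumptions, neither is possible. Even for one base station and the Shannon formula, the exponent $O(K)$ is optimal up to a logarithmic factor.

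### A. Related Work

Angelakis et al. [1] proved the Minimum-Time Scheduling Problem (MTSP) NP-hard for general channel gains, by a reduction from fractional coloring. In [8, Section V] this hardness is stated to carry over to a single base station. The reduction, however, copies the adjacency matrix of a graph into the gain matrix, which cannot be done when all links share one receiver. The NP-hardness of sum-rate maximization in [12] likewise concerns general gains.

For one receiver, Inaltekin and Hanly [11] maximized the *unweighted* sum-rate in polynomial time. They also showed that the strongest user alone is optimal for that objective if its SNR is at least $e-1$. The constant $e-1$ is thus due to them. Scheduling with prescribed demands involves arbitrary weights.

Our proof passes through a nonconvex integer program. Herrmann [9] recently proved integer quadratic programming W[1]-hard in the number of variables, and Ari and Hildebrand [2] gave a lower bound under the Exponential Time Hypothesis (ETH). Their instances use many independent concave directions and many inequalities. From one receiver we extract only a single square, together with linear equations and separable terms.

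The idea of getting hardness from the square of one long positional number goes back to Pardalos and Vavasis [14] and Matsui [13], who use an auxiliary variable for every pair of digits. We need large digits and almost linearly many variables. For this we borrow evaluation and interpolation from Toom's multiplication algorithm [15], and a dyadic tiling of the kind used in on-line multiplication [4].

### B. Contributions and Organization

Our main contribution is a lower bound for the ring model. It holds in every SNR interval of positive length that reaches below $e-1$, with the required precision being part of the input. It shows that, unless FPT = W[1], the requirement in [8] that $K$ be bounded cannot be relaxed to any computable unbounded growth. Two simpler results mark the limits of this bound. From $e-1$ upwards the problem has a closed-form solution, and at all SNRs it has a fully polynomial approximation scheme.

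Section II gives the model and a basic property of the rates. Section III proves the lower bound. Section IV treats SNRs above the threshold, Section V gives the approximation scheme, and Section VI concludes.

## II. System Model

### A. Minimum-Time Scheduling in a Single Cell

There are $N$ links with a common receiver. Link $i$ has demand $d_i\ge0$ and SNR $p_i>0$. A *group* is a nonempty set $S$ of links, and $P(S)=\sum_{i\in S}p_i$. Put
$$f(y)=-\ln(1-y),\qquad \varphi(y)=\frac{f(y)}{y}=1+\frac y2+\frac{y^2}3+\cdots .$$
While $S$ is active, a link $i\in S$ has rate
$$r_{iS}=\ln\Big(1+\frac{p_i}{1+P(S)-p_i}\Big)=f\Big(\frac{p_i}{1+P(S)}\Big),\tag{1}$$
and the other links have rate zero. The optimal schedule length is
$$T^*(\boldsymbol d)=\min\Big\{\sum_S t_S:\ \sum_S r_{iS}t_S\ge d_i\ \text{ for all } i,\ \ \boldsymbol t\ge0\Big\}.\tag{2}$$
Requiring equality in the demand constraints gives the same value [1, Lemma 1]. For weights $\boldsymbol\pi\ge0$, the weighted sum-rate of $S$ is
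$$F(S)=\sum_{i\in S}\pi_i r_{iS}.$$
The dual of (2) maximizes $\sum_i d_i\pi_i$ subject to $F(S)\le1$ for all $S$.

A *ring* is the set of links with a given SNR, and $K$ is the number of rings. Fix an interval $\mathcal I=[p_{\min},p_{\max}]$ with $0<p_{\min}<p_{\max}$. Since rates are irrational, we define the computational problem with a precision parameter.

**MTSP($\mathcal I$).** The input is a list of links with rational SNRs in $\mathcal I$ and rational demands, and a positive integer $b$ in unary. The output is $T^*$ with relative error at most $2^{-b}$.

We denote the input length by $L$, so $N\le L$. A relative error in the rates causes at most a corresponding relative error in $T^*$. Hence [8, Theorem 1] solves MTSP($\mathcal I$) in time $N^{O(K)}L^{O(1)}$. Throughout, $g$ denotes a computable function that may change from one occurrence to the next.

### B. A Property of the Rates

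For $0<v\le 1/p$, define
$$E_p(v)=\frac1{pv}\,f\Big(\frac{pv}{1+v}\Big).$$
This function extends analytically to $v=0$, with $E_p(0)=1$ and $E_p'(0)=p/2-1$. By (1),
$$r_{iS}=\frac{p_i}{P(S)}\,E_{p_i}\Big(\frac1{P(S)}\Big)\qquad (i\in S).\tag{3}$$

**Lemma 1.** *On $(0,1/p]$ we have $E_p\le\max\{1,\ln(1+p)\}$. If $p<e-1$, then $E_p<1$ on this interval.*

*Proof.* Let $q(y)=(1+y)(1+(1-p)y)$ and $\gamma=\max\{1,\ln(1+p)\}$. Differentiation shows that
$$v\,(E_p(v)-\gamma)=\int_0^v\Big(\frac1{q(y)}-\gamma\Big)\,dy .$$
On $[0,1/p]$ the nonconstant polynomial $q$ is positive. It is increasing if $p\le1$ and concave if $p>1$. Hence the integrand is nonpositive exactly on an interval that contains $0$.

The integral therefore first strictly decreases and then strictly increases, where either phase may be empty. It vanishes at $0$, and it is nonpositive at $1/p$ because $E_p(1/p)=\ln(1+p)$. So it is negative between these points. If $p<e-1$, it is negative at $1/p$ as well. ∎

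## III. Complexity Consideration

We use two standard facts. Clique is W[1]-hard in the clique size [3]. Under ETH there is an $\epsilon>0$ such that 3-SAT with $\nu$ clauses cannot be solved in time $O(2^{\epsilon\nu})$ [10].

**Theorem 1.** *Suppose $p_{\min}<e-1$.*

1. *MTSP($\mathcal I$) is NP-hard under polynomial-time Turing reductions.*
2. *Unless FPT = W[1], it has no algorithm with running time $g(K)L^{O(1)}$.*
3. *Under ETH, it has no algorithm with running time $g(K)L^{o(K/\log K)}$.*

The proof has four steps. Section III-A provides a hard problem in $k$ variables. Section III-B rewrites it using a single square and $O(k\log k)$ variables. Sections III-C and III-D realize the result as a weighted sum-rate, with one ring per variable. Section III-E passes from weights to demands.

### A. Linear Equations with Lists

An instance of *List Feasibility* consists of $k$ variables, a list $Z_i\subseteq\{0,\dots,n-1\}$ for each variable, and a system of linear equations with integer coefficients. The question is whether the system has a solution with every variable in its list. The size $\lambda$ of the instance is $n$ plus its encoding length.

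**Lemma 2.** *List Feasibility is W[1]-hard in $k$. Under ETH it has no algorithm with running time $g(k)\lambda^{o(k)}$.*

*Proof.* To search for a clique in a graph on $\{0,\dots,\nu-1\}$, take a variable $v_i$ in this range for every clique vertex. For each $i<j$, add a variable equal to $v_i+\nu v_j$ whose list encodes the edges. This proves the first claim.

For the second claim, fix $k$ and take a 3-CNF formula with $\nu$ clauses. By repeating clauses and literals, we may assume that $k$ divides $\nu$ and that every clause has three occurrences of variables. Split the clauses into $k$ blocks, each with $\Delta=3\nu/k$ occurrences. Let $\sigma$ be a permutation of the occurrences that has one cycle for each Boolean variable. The formula is satisfiable exactly when the occurrences can be given truth values that satisfy every clause and are *consistent*, meaning that $o$ and $\sigma(o)$ always receive the same value.

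Form a bipartite multigraph with a copy of the blocks on each side. Each occurrence $o$ gives an edge from the block of $o$ on the left to the block of $\sigma(o)$ on the right. The multigraph is $\Delta$-regular, so by König's theorem it splits into $\Delta$ perfect matchings. Fix an order of these matchings.

Each matching induces a permutation $\mu$ of the blocks. Let $\Delta_\mu$ be the number of matchings that induce $\mu$. Assign the first $k!$ primes to the permutations, and let $Q_\mu$ be the least power of the prime of $\mu$ that exceeds $2^{\Delta_\mu}$. Then
$$Q=\prod_\mu Q_\mu\le g(k)\,2^\Delta .$$

By the Chinese remainder theorem, a valuation of the occurrences in block $i$ defines integers $y_i,z_i\in[0,Q)$ as follows.

- The binary digits of $y_i \bmod Q_\mu$ are the values of $o$, where $o$ runs in order over the edges at the left vertex $i$ in the matchings that induce $\mu$.
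- The binary digits of $z_i\bmod Q_\mu$ are the values of $\sigma(o)$, where $o$ runs in order over the edges at the right vertex $i$ in those matchings.

Consistency is equivalent to $y_i\equiv z_{\mu(i)}\pmod{Q_\mu}$ for all $i$ and $\mu$. Let $\gamma_\mu\in[0,Q)$ be $1$ modulo $Q_\mu$ and $0$ modulo the other moduli. All the congruences for one $i$ then amount to the single equation
$$\sum_\mu\gamma_\mu z_{\mu(i)}=y_i+Qq_i,\qquad q_i\in\{0,\dots,k!\,Q-1\}.$$
Finally, add a variable $w_i=y_i+Qz_i$. Its list consists of the values produced by the valuations that satisfy all clauses of block $i$.

This is an equivalent instance with $4k$ variables. For fixed $k$, its size and construction time are $2^{O(\nu/k)}$, with an absolute constant in the exponent. Taking $k$ to be a large constant, an algorithm with exponent $o(k)$ would contradict ETH. ∎

### B. From One Square to Many

The next lemma splits the square of a $k$-digit number into the squares of its digits and a few convex functions. The arguments of these functions must have a small range, because that range will become the number of users on a ring.

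**Lemma 3.** *Let $k\ge2$ be a power of two and let $n\ge2$. In time $g(k)n^{O(1)}$ one can construct an integer $R$, a family of $O(k\log k)$ integer linear forms $\ell_j$, and convex functions $H_j$ with rational values at integers, with the following property. For all $\boldsymbol m\in\{0,\dots,n-1\}^k$, we have $|\ell_j(\boldsymbol m)|\le g(k)n^2$ and*
$$\Big(\sum_{i=0}^{k-1}R^{2i}m_i\Big)^2=\sum_{i=0}^{k-1}m_i^2+\sum_jH_j(\ell_j(\boldsymbol m)).\tag{4}$$

*Proof.* Put
$$C=k^k,\qquad B=2Cn,\qquad \Gamma=kC^2,\qquad R=kB\Gamma,\qquad M=R^2 .$$

*One product.* The function $\psi(y)=\max_{j\in\mathbb Z}(2jy-Bj^2)$ is convex. For integers $x,y$ with $|y|\le B/2$, the maximum defining $\psi(Bx+y)$ is attained at $j=x$. Thus
$$\psi(Bx\pm y)=Bx^2\pm2xy.\tag{5}$$

*Tiling the cross terms.* The left side of (4) equals
$$\sum_iM^{2i}m_i^2+2\sum_{i>j}M^{i+j}m_im_j .$$
We partition the pairs $i>j$ into tiles $[ah,(a+1)h)\times[a'h,(a'+1)h)$. A pair with $i-j=1$ is a tile by itself, with $h=1$. For any other pair, take the largest power of two $h$ such that $a=\lfloor i/h\rfloor$ and $a'=\lfloor j/h\rfloor$ differ by at least $2$. All pairs in the resulting tile select that same tile, and maximality gives $a-a'\in\{2,3\}$.

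There are $O(k/h)$ tiles of side $h$, so the sides of all tiles sum to $O(k\log k)$. Every tile has $h\le k/2$ and $a\ge1$, and satisfies
$$(a+a')h+2h-2\le 2ah-1.\tag{6}$$

*One tile.* Let $I=[ah,(a+1)h)$ and $\Theta=M^{2ah-1}$, and define
$$U(z)=\sum_{r=0}^{h-1}m_{ah+r}z^r,\qquad V(z)=\sum_{r=0}^{h-1}m_{a'h+r}z^r .$$
The tile contributes $2M^{(a+a')h}U(M)V(M)$. Interpolating $UV$ at the nodes $z=0,\dots,2h-2$ turns this into $\sum_z2\gamma_zU(z)V(z)$, where
$$\gamma_z=M^{(a+a')h}\prod_{z'\ne z}\frac{M-z'}{z-z'} .$$
By (6), $|\gamma_z|\le\Theta$. At the nodes, $U(z)$ and $V(z)$ are integer linear forms in $\boldsymbol m$ whose coefficients have absolute sum at most $C$. Their values are therefore at most $B/2$ in absolute value. By (5), the contribution of the tile equals
$$\begin{aligned}
&\sum_z|\gamma_z|\,\psi\big(BU(z)+\operatorname{sgn}(\gamma_z)V(z)\big)+B\sum_z(\Theta-|\gamma_z|)\,U(z)^2\\
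&\qquad+B\Theta\Big[\Gamma\sum_{i\in I}m_i^2-\sum_zU(z)^2\Big]-B\Theta\Gamma\sum_{i\in I}m_i^2 .
\end{aligned}\tag{7}$$

There are fewer than $k$ nodes, so the quadratic form in brackets is positive definite by the Cauchy–Schwarz inequality. Its coefficients depend only on $k$ and $h$. Completing squares writes it as a positive rational combination of $h$ squares of integer linear forms, with coefficients bounded by $g(k)$. So, apart from its last term, (7) is a sum of $O(h)$ functions of the required kind.

*The diagonal.* It remains to absorb the last term of (7) into $\sum_iM^{2i}m_i^2$. An index $i\ge1$ lies in the set $I$ of fewer than $k$ tiles, and each of them has $\Theta\le M^{2i-1}$. The remaining coefficient of $m_i^2$ is therefore at least
$$M^{2i-1}(M-kB\Gamma)\ge1 .$$
The coefficient of $m_0^2$ stays $1$. Keep one copy of each $m_i^2$, and count the excess among the functions $H_j$. ∎

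We now define the problem that will be placed on the rings. An instance of *Square Minus Convex* (SMC) consists of:

- variables $x_j\in\{0,\dots,n_j\}$, where $n_j\ge1$;
- integer linear equations, whose set of solutions in this box is denoted by $X$;
- integers $s_j$ such that $\boldsymbol s\cdot\boldsymbol x=0$ for all $\boldsymbol x\in X$;
- convex functions $G_j:\{0,\dots,n_j\}\to\mathbb Q$, given as tables.

Put
$$A(\boldsymbol x)=\sum_js_j^2x_j,\qquad \Psi(\boldsymbol x)=A(\boldsymbol x)^2-\sum_jG_j(x_j).$$
In a yes-instance, some $\boldsymbol x\in X$ has $\Psi(\boldsymbol x)\ge0$. In a no-instance, every $\boldsymbol x\in X$ has $\Psi(\boldsymbol x)\le-1$, which includes the case $X=\emptyset$. One of the two is promised to hold.

**Lemma 4.** *SMC is NP-hard. Moreover, List Feasibility with $k\ge2$ variables and size $\lambda$ reduces in time $g(k)\lambda^{O(1)}$ to SMC with $O(k\log k)$ variables.*

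*Proof.* Subset Sum [5] is the case $n_j=1$, $s_j=0$, $G_j=0$ with one equation.

For the second claim, pad $k$ to a power of two, assume $n\ge2$, and apply Lemma 3. Let the positive integer $Y\le g(k)n^2$ bound all $|\ell_j(\boldsymbol m)|$. Keep the original equations, and use the following variables together with their defining equations.

| Variable | Range | Value of $s$ | Function $G$ |
|---|---|---|---|
| $m_i$ | $0,\dots,n-1$ | $R^i$ | $4\big(m_i^2+\mathbf 1[m_i\notin Z_i]\big)$ |
| $m_i'=m_i$ | $0,\dots,n-1$ | $-R^i$ | $0$ |
| $y_j=\ell_j(\boldsymbol m)+Y$ | $0,\dots,2Y$ | $0$ | $4H_j(y_j-Y)$ |

The function in the first row is convex, since the second differences of $m^2$ equal $2$ and those of an indicator are at least $-2$. On $X$ we have $\boldsymbol s\cdot\boldsymbol x=0$ and $A=2\sum_iR^{2i}m_i$. By (4), $\Psi=-4\,|\{i:m_i\notin Z_i\}|$ on $X$. ∎

### C. A Network with Two Rings

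Fix rationals $\alpha,\beta$ with $p_{\min}<\alpha<\beta<\min\{p_{\max},e-1\}$. Constants in this subsection and the next depend only on $\alpha$, $\beta$ and $\mathcal I$.

Consider $D$ *reference links* with SNR $\alpha$ and weight $w_\alpha$, and at most $2D$ further links with SNR $\beta$ and weight $w_\beta$. We choose the weights to favor the groups that contain all reference links and exactly $D$ others. Put
$$u_0=\frac1{1+(\alpha+\beta)D},\qquad \bar u=\frac1{1+\alpha D},\qquad w_\beta=\frac1{\varphi(\beta u_0)} .$$
If $S$ contains all reference links and $u=1/(1+P(S))$, then $F(S)=F_0(u)$, where
$$F_0(u)=w_\alpha Df(\alpha u)+w_\beta\big(1-(1+\alpha D)u\big)\varphi(\beta u).\tag{8}$$
Define $w_\alpha$ by the linear equation $F_0'(u_0)=0$, and let $F^*=F_0(u_0)$.

**Lemma 5.** *There is a constant $\epsilon_1>0$ such that the following hold for all sufficiently large $D$.*

1. *Both weights are $1+O(1/D)$.*
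2. *For $u\in[0,\bar u]$, we have $(u-u_0)^2\le F^*-F_0(u)\le O(D)\,(u-u_0)^2$.*
3. *Every group that omits a reference link has $F(S)\le F^*-\epsilon_1/D^2$.*

*Proof.* On $[0,\bar u]$ we have $u=O(1/D)$, so $\varphi(\beta u)=1+O(1/D)$ and $\varphi'(\beta u)=\frac12+O(1/D)$. The equation $F_0'(u_0)=0$ reads
$$\frac{w_\alpha\alpha D}{1-\alpha u_0}=\alpha D+O(1),$$
which gives the first claim. Next,
$$\begin{aligned}
F_0''(u)&=\frac{w_\alpha\alpha^2D}{(1-\alpha u)^2}-2w_\beta(1+\alpha D)\beta\varphi'(\beta u)+w_\beta\big(1-(1+\alpha D)u\big)\beta^2\varphi''(\beta u)\\
&=-\alpha(\beta-\alpha)D+O(1).
\end{aligned}$$
This is at most $-2$ for large $D$, and the second claim follows.

For the third claim, let $S$ contain $m<D$ reference links. Put $v=1/P(S)$ and $\omega=\alpha mv\in[0,1]$. By (3), $F(S)=\Phi(v)$, where
$$\Phi(y)=w_\alpha\,\omega\,E_\alpha(y)+w_\beta(1-\omega)E_\beta(y),$$
and a term with coefficient zero is omitted. For $p\in\{\alpha,\beta\}$ we have $E_p'(0)<0$. Together with Lemma 1, this gives constants $v_0\in(0,1/\beta)$ and $\epsilon_2>0$ such that
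$$E_p'\le-\epsilon_2\ \text{ on }[0,v_0],\qquad E_p\le1-\epsilon_2\ \text{ on }[v_0,1/p].$$
The second bound is where $\beta<e-1$ is essential.

If $v\ge v_0$, then $F(S)\le1-\epsilon_2+O(1/D)$, whereas $F^*\ge F_0(0)=w_\beta=1+O(1/D)$. This proves the claim in that case.

If $v<v_0$, put $v'=vm/D$ and $u'=v'/(1+v')$. Then $\omega=\alpha Dv'\le1$, so $u'\le\bar u$. Also
$$\omega E_\alpha(v')=Df(\alpha u'),\qquad (1-\omega)E_\beta(v')=\big(1-(1+\alpha D)u'\big)\varphi(\beta u').$$
Hence $\Phi(v')=F_0(u')\le F^*$. On $[v',v]$ we have $\Phi'\le-\epsilon_2/2$, and $v-v'\ge v/D\ge1/(3\beta D^2)$. The claim follows. ∎

### D. Splitting One Ring into Many

We now split the ring with SNR $\beta$ into nearby rings, one for each SMC variable. The expansion of the weighted sum-rate contains the product of the first and second moments of the SNR offsets in the group. We choose the offsets so that on $X$ both moments are, to leading order, multiples of $A(\boldsymbol x)$.

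**Lemma 6.** *From an SMC instance with $J$ variables, one can construct in polynomial time a network with at most $J+2$ rings and rational SNRs in $\mathcal I\cap[\alpha,e-1]$, positive rational weights, and rationals $F^-<F^+$, such that $\max_SF(S)\ge F^+$ for a yes-instance and $\max_SF(S)\le F^-$ for a no-instance.*

*Proof.* *Normalization.* Let $D$ be the larger of $\sum_jn_j$ and a sufficiently large constant. Add a slack variable in $\{0,\dots,D\}$ with $s=0$ and $G=0$, and add the equation $\sum_jx_j=D$. Now $\sum_jn_j\le2D$.

Use the new equation to make all the other equations homogeneous, still with integer coefficients. Add these with multipliers $1,\Omega,\Omega^2,\dots$, where the integer $\Omega$ exceeds the absolute value of every left side on the box. This gives an integer vector $\boldsymbol c$ of polynomial encoding length such that
$$X=\Big\{\boldsymbol x\text{ in the box}:\ \sum_jx_j=D,\ \ \boldsymbol c\cdot\boldsymbol x=0\Big\}.$$

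Let $\Lambda$ be the least integer that bounds $D$ and all $|s_j|$, $|c_j|$ and $|G_j(r)|$. We write $O_\Lambda(y)$ for a quantity of absolute value at most $\Lambda^{O(1)}|y|$, uniformly over groups and over all small enough values of the parameter $\theta$ below. Take $\theta=\Lambda^{-C_0}$ for a sufficiently large integer constant $C_0$.

*The network.* There are $D$ reference links with SNR $\alpha$. For each $j$ there are $n_j$ links with SNR $\beta+\delta_j$, where
$$\delta_j=\theta^2s_j+\theta^3c_j-\theta^5s_j^2 .$$
All SNRs lie in the required range. There are at most $3D$ links, so $1/(1+P(S))\ge1/(7D)$ for every group, and likewise $u_0\ge1/(7D)$.

*The weights.* The left side of the following equation is analytic near $(\delta,u,u')=(0,0,0)$. It vanishes when $\delta=0$ and when $u=u'$. Hence there is an analytic function $W$ with
$$(\beta+\delta)\left[\frac{\varphi((\beta+\delta)u)}{\varphi((\beta+\delta)u')}-\frac{\varphi(\beta u)}{\varphi(\beta u')}\right]=\delta\,(u-u')\,W(\delta,u,u').\tag{9}$$
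Since $\varphi'(0)=\frac12$, we have $W(\delta,0,0)=(\beta+\delta)/2$. So on a fixed neighborhood of the origin, $W$ is positive, $W$ and its first two derivatives are bounded, and $W_\delta=\partial W/\partial\delta$ lies in $[\frac14,1]$. For large $D$, all arguments used below lie in this neighborhood. Put
$$\eta=u_0^3\,W_\delta(0,u_0,u_0),\qquad\text{so that}\qquad \tfrac14(7D)^{-3}\le\eta\le1 .$$
The reference links get weight $w_\alpha$. For $1\le r\le n_j$, the $r$th link of variable $j$ gets the positive weight
$$\frac1{\varphi((\beta+\delta_j)u_0)}-\eta\theta^9\,\frac{G_j(r)-G_j(r-1)}{f(\beta u_0)} .\tag{10}$$
Let $F_1(S)$ be the weighted sum-rate computed without the second term of (10). Then $F(S)=F_1(S)+O_\Lambda(\theta^9)$.

Fix a group $S$, let $x_j$ be the number of its links that belong to variable $j$, and put $u=1/(1+P(S))$.

*Case 1: $S$ omits a reference link, or $\sum_jx_j\ne D$.* Setting $\theta=0$ gives the network of Section III-C and changes $F(S)$ by $O_\Lambda(\theta^2)$. In that network, either part 3 of Lemma 5 applies, or part 2 applies with $|u-u_0|\ge\beta/(7D)^2$. In both cases
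$$F(S)\le F^*-\Lambda^{-O(1)}+O_\Lambda(\theta^2)\le F^*-\theta^7 .$$

In the remaining cases, $S$ contains all reference links and $\sum_jx_j=D$. Put
$$\tau=\sum_j\delta_jx_j=\theta^2\,\boldsymbol s\cdot\boldsymbol x+\theta^3\,\boldsymbol c\cdot\boldsymbol x-\theta^5A(\boldsymbol x).$$
Then $u-u_0=-\tau uu_0$ and $u\sum_j(\beta+\delta_j)x_j=1-(1+\alpha D)u$. From (8) and (9) we obtain the exact identity
$$F_1(S)=F_0(u)+u(u-u_0)\sum_jx_j\delta_jW(\delta_j,u,u_0).$$
Expanding $W$ in its first argument gives
$$F_1(S)=F_0(u)-u^2u_0\,\tau\Big[\tau\,W(0,u,u_0)+W_\delta(0,u,u_0)\sum_jx_j\delta_j^2+O_\Lambda(\theta^6)\Big].\tag{11}$$

*Case 2: $\boldsymbol x\notin X$.* Here $\boldsymbol c\cdot\boldsymbol x$ is a nonzero integer. Whether or not the integer $\boldsymbol s\cdot\boldsymbol x$ vanishes, we get $|\tau|\ge\theta^3/2$. The term of (11) that contains $\tau^2W$ is negative, and $\sum_jx_j\delta_j^2=O_\Lambda(\theta^4)$. By part 2 of Lemma 5,
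$$F(S)\le F^*-\frac{\tau^2}{(7D)^4}+O_\Lambda(\theta^4\tau)+O_\Lambda(\theta^9)\le F^*-\theta^7 .$$

*Case 3: $\boldsymbol x\in X$.* Now
$$\tau=-\theta^5A(\boldsymbol x),\qquad \sum_jx_j\delta_j^2=\theta^4A(\boldsymbol x)+O_\Lambda(\theta^5).$$
Thus $u=u_0+O_\Lambda(\theta^5)$ and $F_0(u)=F^*+O_\Lambda(\theta^{10})$, and (11) becomes
$$F_1(S)=F^*+\eta\theta^9A(\boldsymbol x)^2+O_\Lambda(\theta^{10}).$$
Every non-reference link of $S$ has rate $f(\beta u_0)(1+O_\Lambda(\theta^2))$. Up to $O_\Lambda(\theta^{11})$, the second term of (10) therefore subtracts $\eta\theta^9$ times the sum of the increments $G_j(r)-G_j(r-1)$ of the selected links. By convexity, the least possible sum of $x_j$ increments of $G_j$ is $G_j(x_j)-G_j(0)$. With $\bar G=\sum_jG_j(0)$, the best group with counts $\boldsymbol x$ has
$$F(S)=F^*+\eta\theta^9\big(\Psi(\boldsymbol x)+\bar G\big)+O_\Lambda(\theta^{10}).\tag{12}$$

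*The gap.* For large $C_0$, the error in (12) is at most $\eta\theta^9/4$, and $\theta^7\ge\eta\theta^9(|\bar G|+1)$. The three cases then give
$$\begin{aligned}
\max_SF(S)&\ge F^*+\eta\theta^9\big(\bar G-\tfrac14\big)&&\text{for a yes-instance,}\\
\max_SF(S)&\le F^*+\eta\theta^9\big(\bar G-\tfrac34\big)&&\text{for a no-instance.}
\end{aligned}$$
The gap is at least $\Lambda^{-O(1)}$, and both $D$ and $\log\Lambda$ are polynomial in the size of the instance. The weights and the two bounds are explicit arithmetic expressions in rationals and their logarithms, with denominators at least $\Lambda^{-O(1)}$. They can therefore be rounded in polynomial time to rationals that preserve half of the gap. ∎

### E. From Weights to Demands

We use the following result [6, Theorem 4.3.2 and Corollary 4.3.11]. Suppose a convex body contains one given ball and lies in another. Suppose it has a *weak membership oracle*: given $\boldsymbol y$ and $\zeta>0$, the oracle correctly asserts either that $\boldsymbol y$ is within distance $\zeta$ of the body, or that the ball of radius $\zeta$ around $\boldsymbol y$ is not contained in the body. Then a linear function can be maximized over the body, to any rational additive tolerance, in oracle time polynomial in the dimension and the encoding lengths.

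*Proof of Theorem 1.* Take a network and weights from Lemma 6. The function $T^*$ is monotone, positively homogeneous and subadditive. All single-link rates lie in $[\ln(1+\alpha),1]$. Hence
$$\|\boldsymbol y\|=T^*(|y_1|,\dots,|y_N|)$$
is a norm with $\|\boldsymbol y\|_\infty\le\|\boldsymbol y\|\le\|\boldsymbol y\|_1/\ln(1+\alpha)$. Its unit ball $\mathcal B$ lies between the Euclidean balls of radii $\ln(1+\alpha)/N$ and $N$ around the origin. By (2),
$$\max_{\boldsymbol y\in\mathcal B}\boldsymbol\pi\cdot\boldsymbol y=\max_SF(S).$$

Computing $\|\boldsymbol y\|$ with relative error at most $\min\{\zeta,1\}/(2N)$, and comparing the result with $1$, is a weak membership oracle for $\mathcal B$. So polynomially many calls to MTSP($\mathcal I$) decide the SMC instance. The calls have polynomial length, and all of them use the same network, with $K\le J+2$.

Part 1 now follows from the NP-hardness of SMC. By Lemma 4, an instance of List Feasibility is decided by $g(k)\lambda^{O(1)}$ calls, each with $L\le g(k)\lambda^{O(1)}$ and $K=O(k\log k)$. An algorithm as in part 2 would make List Feasibility fixed-parameter tractable. An algorithm as in part 3 would solve it in time $g(k)\lambda^{o(k)}$. Lemma 2 completes the proof. ∎

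**Corollary 1.** *Let $p_{\min}<e-1$, and let $\kappa$ be any computable, nondecreasing, unbounded function. Unless FPT = W[1], no polynomial-time algorithm solves all instances of MTSP($\mathcal I$) with $K\le\kappa(N)$.*

*Proof.* Given any instance, add links with zero demand to an existing ring until $K\le\kappa(N)$. This adds at most $g(K)$ links and leaves $T^*$ unchanged. A polynomial-time algorithm for the padded instances would contradict part 2 of Theorem 1. ∎

**Remark 1.** By Lemmas 2, 4 and 6, the three lower bounds also hold for computing the maximum weighted sum-rate of a single cell to a requested number of bits. This is the column generation subproblem in [8], and its unweighted version is polynomial [11].

Continuous power control does not change the problem. With received powers $q_i\in[0,p_i]$, the objective is $\sum_i\pi_if(y_i)$, where $y_i=q_i/(1+\sum_jq_j)$. It is convex in $\boldsymbol y$, and varying one $q_i$ moves $\boldsymbol y$ along a segment. So some on-off allocation is optimal.

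## IV. Optimality Condition for Single-Link Activation

We next show that the hypothesis of Theorem 1 is sharp. Time-division multiple access (TDMA) serves the links one at a time.

**Theorem 2.** *TDMA is optimal for all networks with SNRs in $\mathcal I$ and all demands if and only if $p_{\min}\ge e-1$. In that case*
$$T^*=\sum_{i=1}^N\frac{d_i}{\ln(1+p_i)} .$$

*Proof.* Let $p_{\min}\ge e-1$. By (3) and Lemma 1, every group satisfies
$$\sum_{i\in S}\frac{r_{iS}}{\ln(1+p_i)}\le\sum_{i\in S}\frac{p_i}{P(S)}=1,$$
which is Condition 1 of [1]. Thus $\pi_i=1/\ln(1+p_i)$ is dual feasible, and its objective value equals the TDMA length.

Conversely, take $N$ links with unit demand and a common SNR $p<e-1$. TDMA needs time $N/\ln(1+p)$. Activating all links together needs time $N/E_p(1/(Np))$. The latter is shorter for large $N$, since $E_p(0)=1>\ln(1+p)$. ∎

**Remark 2.** The simulations in [8] use a transmit power of 30 dBm, noise of $-100$ dBm, path loss exponent 4, and link lengths of at most 250 meters. With gain $l^{-4}$ at distance $l$ meters, every SNR is at least $10^{13}/250^4=2560$. Theorem 2 gives the exact optimum of every such instance.

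## V. Approximation for an Arbitrary Number of Rings

The reduction in Section III uses very closely spaced rings and very small gaps. Small gaps are unavoidable, as the following application of knapsack rounding [7] shows.

**Theorem 3.** *For a single cell with arbitrary positive rational SNRs, rational demands and rational $\epsilon\in(0,1]$, a schedule of length at most $(1+\epsilon)T^*$ can be computed in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Order the links so that $p_1\ge\dots\ge p_N$. Let $Z$ run over the powers of $1+\epsilon$, from $1$ up to the first one that is at least $1+\sum_ip_i$. Let $\mathcal F(h,Z)$ be the family of groups $S$ whose smallest index is $h$ and that satisfy
$$\sum_{i\in S\setminus\{h\}}\Big\lfloor\frac{Np_i}{\epsilon Z}\Big\rfloor\le\frac{N(Z-1)}{\epsilon Z}.\tag{13}$$
Within this family, give link $i\ge h$ the nominal rate
$$\rho_i(h,Z)=\ln\Big(1+\frac{p_i}{(1+\epsilon)Z+p_h-p_i}\Big).$$

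A group in $\mathcal F(h,Z)$ has $1+P(S)-p_h\le(1+\epsilon)Z$, so its true rates are at least the nominal ones. Conversely, take any group $S$ with smallest index $h$, and the least $Z\ge1+P(S)-p_h$. Then $S\in\mathcal F(h,Z)$. Since $p_h\ge p_i$, each nominal denominator is at most $(1+\epsilon)^2$ times the true one. By concavity of $\ln(1+y)$, we get $\rho_i(h,Z)\ge r_{iS}/(1+\epsilon)^2$. Round the nominal rates down to rationals, losing at most one more factor $1+\epsilon$.

The groups in $\mathcal F(h,Z)$ are the source-to-sink paths of an acyclic graph with $O(N^2/\epsilon)$ arcs. A node records a link index and a partial sum in (13), and an arc selects or skips the next link. The first arc selects $h$.

Consider the LP that sends a flow through each of these graphs and minimizes the total flow. For each link $i$, it requires that the flows on the arcs selecting $i$, multiplied by the corresponding nominal rates, sum to at least $d_i$. This LP has polynomial size, and its value is at most $(1+\epsilon)^3T^*$. A path decomposition of an optimal solution is a feasible schedule of the same length. Replacing $\epsilon$ by $\epsilon/7$ completes the proof. ∎

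## VI. Conclusions

We have classified the complexity of minimum-time scheduling on concentric rings, with Shannon rates and interference treated as noise, for every SNR interval of positive length. If the interval starts at $e-1$ or above, TDMA is optimal. If it reaches below $e-1$, the high-precision problem is NP-hard and W[1]-hard in the number of rings, and under ETH the exponent $O(K)$ obtained from [8] cannot be improved to $o(K/\log K)$. Approximation within $1+\epsilon$ is fully polynomial at all SNRs.

A factor $\log K$ remains between the upper and lower bounds on the exponent. It arises only in Lemma 3, and a version of that lemma with $O(k)$ linear forms would remove it.

## References

[1] V. Angelakis, A. Ephremides, Q. He, and D. Yuan. Minimum-length scheduling with finite queues: solution characterization and algorithmic framework. arXiv:1207.4589, 2012.

[2] C. Ari and R. Hildebrand. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851, 2026.

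[3] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[4] M. J. Fischer and L. J. Stockmeyer. Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9:317–331, 1974.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468, 1975.

[8] Q. He, V. Angelakis, A. Ephremides, and D. Yuan. Polynomial complexity minimum-time scheduling in a class of wireless networks. arXiv:1403.4144, 2014.

[9] A. Herrmann. Integer quadratic programming is W[1]-hard parameterized by the number of variables. arXiv:2608.17818, 2026.

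[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[11] H. Inaltekin and S. V. Hanly. Optimality of binary power-control in a single cell via majorization. arXiv:1105.5861, 2011.

[12] Z.-Q. Luo and S. Zhang. Dynamic spectrum management: complexity and duality. *IEEE Journal of Selected Topics in Signal Processing*, 2:57–73, 2008.

[13] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

[14] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

[15] A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, pp. 714–716, 1963.
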